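# A simple proof of the Jones–Marron–Park bandwidth theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jones, Marron and Park found the limit law of the smoothed cross-validation bandwidth when the pilot bandwidth is $g=Cn^ph^m$. This note gives a short and complete proof, under their smoothness assumptions, for every such pilot that tends to zero more slowly than the optimal bandwidth. In the frequency domain the stationarity equation is exactly a plug-in equation, governed by one weight function. Taylor expansion of that function gives the bias, Plancherel's theorem gives the variance, and a first moment bound gives the required uniformity. The statement in their 1990 report needs amendments, which are shown to be necessary. The bias term is corrected, a nonrandom remainder is retained (it is negligible in all four of their cases), and in some settings the search is confined to an interval.

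AMS Subject Classification: 62G07, 62G20.

key words: bandwidth selection, characteristic function, density estimation, smoothed cross-validation

short title: the Jones–Marron–Park theorem

## 1. Introduction

Smoothed cross-validation, studied by Hall, Marron and Park (1992), chooses the bandwidth of a kernel density estimator by estimating its integrated squared bias from a pilot estimate. Jones, Marron and Park (1990), called JMP below, let the pilot bandwidth depend on the bandwidth being chosen. Their Theorem 1 gives the limit law of the resulting selector. It shows that nonnegative kernels, with a suitably tuned pilot, can attain the relative rate $n^{-1/2}$, which is optimal by Hall and Marron (1991). The purpose of this note is to prove that theorem more simply.

Let $X_1,\ldots,X_n$ be independent with density $f$. Write $K_h(x)=K(x/h)/h$ and $R(K)=\int K^2$, and let $D_h$ be $K_h$ minus the unit mass at zero. The estimator $n^{-1}\sum_iK_h(x-X_i)$ has mean integrated squared error

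$$\mathrm{MISE}(h)=(nh)^{-1}R(K)+B(h)-n^{-1}R(K_h*f),\qquad B(h)=R(D_h*f),\tag{1.1}$$

whose minimizer is denoted by $h_0$. With pilot kernel $L$ and pilot bandwidth $g$, the criterion is

$$\mathrm{SCV}(h)=(nh)^{-1}R(K)+\hat B(h),\qquad \hat B(h)=n^{-2}\sum_{i,j}(D_h*D_h*L_g*L_g)(X_i-X_j)\,1_\Delta(i,j).$$

Here $1_\Delta(i,j)=1$ for $i\ne j$, and $1_\Delta(i,i)=\Delta\in\{0,1\}$.

JMP obtain the mean of $\hat B'(h)$ from the moments of four convolution kernels. They obtain its variance from expansions, up to order eight, inside four- and fivefold integrals. For asymptotic normality, and for the passage from the criterion to its minimizer, they refer to arguments like those of Hall and Marron (1987a). We know of no other proof for general $m$.

The proof below factors $h^4$ out of the Fourier transform of $D_h*D_h$ before making any approximation. The equation $\mathrm{SCV}'(h)=0$ then says exactly that $nh^5\hat\theta(h)$ equals a constant, where $\hat\theta(h)$ is a weighted integral of the squared sample characteristic function. This has three benefits.

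* The smoothing bias is read off from one Taylor expansion of the weight.
* The variance and the normal limit come from one calculation, which uses no Taylor expansion.
* One bound on the weight shows that $h^5\hat\theta(h)$ is increasing near $h_0$ with high probability. The limit law is then needed only at a single nonrandom bandwidth.

Apart from elementary Fourier analysis and probability, only the martingale central limit theorem is quoted.

The tools have earlier sources. The frequency domain approach to bandwidth selection is that of Chiu (1991, 1992). Hjort (2026, Section 3.5) explains by asymptotic expansion why criteria of this kind implicitly estimate $R(f'')$, a problem treated by Hall and Marron (1987b) and Jones and Sheather (1991). Our use of Plancherel's theorem on the linear part of a $U$-statistic follows Giné and Nickl (2008). The martingale method for the quadratic part is that of Hall (1984).

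Section 2 states the theorem, Section 3 explains why it differs from the printed version, and Section 4 contains the proofs. All comparisons are with the 1990 report; the journal version may differ in these details.

## 2. Asymptotic Theory

Write $m_j(K)=\int x^jK(x)\,dx$. The assumptions are:

(A.1) $K$ and $L$ are symmetric probability densities with finite eighth moments.

(A.2) $K$ is bounded, and $L$ has eight bounded continuous derivatives.

(A.3) $f^{(j)}$ exists and is bounded for $j=1,\ldots,6$.

(A.4) $\sup_x|x^2f''(x)|<\infty$.

(A.5) $g=Cn^ph^m$, where $C>0$ and $\gamma=m/5-p$ lies in $(0,1/5)$.

Assumption (A.2) is weaker than that of JMP. Put $g_0=Cn^ph_0^m$, which is of exact order $n^{-\gamma}$. The range in (A.5) says that $g_0\to0$ and $h_0/g_0\to0$, as the expansions of JMP presuppose.

Fix $\eta\in(0,1/5)$ with $|m|\eta<\min(\gamma,1/5-\gamma)$, and let

$$H_n=[\,n^{-1/5-\eta},\,n^{-1/5+\eta}\,].$$

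Uniformly on $H_n$ we have $h\to0$, $g\to0$ and $ng^5\to\infty$.

To define the constants, put

$$\theta=R(f''),\qquad C_0=\{R(K)/(m_2(K)^2\theta)\}^{1/5},\qquad C_*=(5\theta C_0^3)^{-1},$$

and let $W=L*L+(m/2)L*\tilde L$, where $\tilde L(x)=-L(x)-xL'(x)$. The constants of JMP are then

$$\begin{aligned}
C_{\mu1}&=C_*(1+m/2)\,m_2(L)R(f^{(3)}),\\
C_{\mu2}&=C_*(1+m)\{m_4(L)+3m_2(L)^2\}R(f^{(4)})/12,\\
C_{\mu3}&=C_*W^{(4)}(0),\\
C_{\sigma1}&=2C_*^2R(f)R(W^{(4)}),\\
C_{\sigma2}&=4\Big\{\theta^{-2}\int(f^{(4)})^2f-1\Big\}\Big/25 .
\end{aligned}$$

**Theorem 1:** Assume (A.1)–(A.5), and let $\hat h$ minimize SCV over $H_n$. Then

$$(\hat h-h_0)/h_0=\sigma_nZ_n+\mu_n+\epsilon_n,\tag{2.1}$$

where $Z_n\to N(0,1)$ in distribution,

$$\begin{aligned}
\sigma_n^2&=n^{-4/5}h_0^6g_0^{-9}C_{\sigma1}+n^{-1}C_{\sigma2},\\
\mu_n&=n^{3/5}h_0^3\big(g_0^2C_{\mu1}-g_0^4C_{\mu2}-n^{-1}g_0^{-5}\Delta C_{\mu3}\big),
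\end{aligned}$$

and $\epsilon_n$ is nonrandom. For every $q<6$,

$$\epsilon_n=O\big\{1_{\{m\ne-2\}}\,g_0^4+g_0^q+\Delta(h_0/g_0)^7+n^{-3/5}\big\}.\tag{2.2}$$

If $m=0$, or if $m<0$ and $\Delta=1$, then with probability tending to one $\hat h$ also minimizes SCV over $(0,\infty)$.

Because $\epsilon_n$ is nonrandom, (2.1) holds without it if and only if $\epsilon_n=o(\sigma_n)$. So nothing is lost by retaining it. Since $\sigma_n\asymp n^{-1/2}+n^{-1+9\gamma/2}$, the bound (2.2) shows that $\epsilon_n$ can be absorbed into $Z_n$ when both of the following hold:

* $\gamma>2/17$ if $m\neq-2$, or $\gamma>1/12$ if $m=-2$;
* $\gamma<4/25$ if $\Delta=1$.

These conditions are met in all four cases considered by JMP.

**Case 1:** $m\ne-2$, $\Delta=0$, $\gamma=2/13$. Both $\mu_n$ and $\sigma_n$ have exact order $n^{-4/13}$.

**Case 2:** $m\ne-2$, $\Delta=1$, $\gamma=1/7$. If $C_{\mu3}/C_{\mu1}>0$, the choice $C=(C_{\mu3}/C_{\mu1})^{1/7}C_0^{-m}$ gives $\mu_n=O(n^{-4/7})$. The rate is then $\sigma_n\asymp n^{-5/14}$.

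**Case 3:** $m=-2$, $\Delta=0$, $\gamma=2/17$. Both $\mu_n$ and $\sigma_n$ have exact order $n^{-8/17}$.

**Case 4:** $m=-2$, $\Delta=1$, $\gamma=1/9$. Here $C_{\mu2}<0$ and $C_{\mu3}=7C_*R(L'')/2>0$. Take $C=(-C_{\mu3}/C_{\mu2})^{1/9}C_0^2$, which depends on $f$. Lemma 4.1(i) gives $\mu_n=O(h_0^2g_0^4)=o(n^{-1/2})$. Hence the unrestricted minimizer satisfies

$$n^{1/2}(\hat h-h_0)/h_0\to N\big(0,\;C_{\sigma2}-C_0^6C_{\sigma1}C_{\mu2}/C_{\mu3}\big).$$

The role of $m=-2$ is easy to see from (4.1) below. The leading error that pilot smoothing causes in $\hat B(h)$ is proportional to $h^4g^2$. When $m=-2$ this does not depend on $h$, so it does not move the minimizer.

## 3. Examples

The report prints $(-\mu_n)^2$ in place of $\mu_n+\epsilon_n$, and it specifies no range for $h$ or $\gamma$. The following examples show that each amendment is needed. They are not used in the proof.

*The bias term.* In Case 1, $\mu_n/\sigma_n$ has a nonzero limit and $\epsilon_n=o(\sigma_n)$. So neither $\mu_n^2$ nor $-\mu_n$ can replace $\mu_n$ in (2.1).

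*The remainder.* Let $m=\Delta=0$ and $\gamma\le2/17$. In the notation of Section 4, the pilot does not vary with $h$, so the error in (4.4) is $O(e_n)=o(g_0^4)$ when $q=5$. Since $(1-5s)^{-1/5}=1+s+3s^2+O(s^3)$, we get $\epsilon_n\sim3\mu_n^2\asymp g_0^4$. But $\sigma_n=O(g_0^4)$, so $\epsilon_n$ cannot be dropped.

*The range of $h$.* In the settings excluded from the last sentence of Theorem 1, $\mathrm{SCV}(h)\to0$ almost surely as $h\to\infty$. For $m>0$ this follows from $|\hat B(h)|\le4R(L)/g$. For $m<0$ and $\Delta=0$, each summand of $\hat B(h)$ is $(L*L)_g(X_i-X_j)+O(1/h)$. This tends to zero because $g\to0$ and $x(L*L)(x)\to0$ at infinity, by (4.5) and the Riemann–Lebesgue lemma. On $H_n$, however, SCV is positive with probability tending to one, by Lemma 4.2. Its infimum is therefore not attained there.

*The range of $\gamma$.* Let $m=0$ and $\Delta=1$. Take $\gamma=0$ with $C$ large, or $\gamma=1/5$ with $C$ small. Then $\sigma_n\to0$ and $\lim\mu_n<-1$. So $\sigma_nZ_n+\mu_n$ cannot describe $(\hat h-h_0)/h_0$, which exceeds $-1$.

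## 4. Proofs

Throughout, $A$ is a positive constant whose value may change. Let $\varphi,\kappa,\lambda$ be the characteristic functions of $f,K,L$, and let $\hat\varphi(t)=n^{-1}\sum_je^{itX_j}$. Define

$$a(x)=\Big[\frac{2\{1-\kappa(x)\}}{m_2(K)x^2}\Big]^2,\qquad a(0)=1,\qquad b(y)=\lambda(y)^2,$$

$$d\nu=\frac{t^4}{2\pi}|\varphi(t)|^2dt,\qquad d\hat\nu=\frac{t^4}{2\pi}\Big\{|\hat\varphi(t)|^2-\frac{1-\Delta}{n}\Big\}dt .$$

The measure $\nu$ has total mass $\theta$. By Plancherel's theorem and Fourier inversion,

$$B(h)=\tfrac14m_2(K)^2h^4\!\int a(ht)\,d\nu,\qquad \hat B(h)=\tfrac14m_2(K)^2h^4\!\int a(ht)b(gt)\,d\hat\nu.\tag{4.1}$$

Let $\partial=h\,d/dh$. On functions of $(x,y)=(ht,gt)$ it acts as $x\partial_x+my\partial_y$. Put

$$w(x,y)=(1+\partial/4)\{a(x)b(y)\},\qquad \hat\theta(h)=\int w(ht,gt)\,d\hat\nu .$$

Differentiation under the integral, justified by the bounds below, gives the exact identity

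$$\mathrm{SCV}'(h)=m_2(K)^2h^3\{\hat\theta(h)-\theta C_0^5/(nh^5)\}.\tag{4.2}$$

Three lemmas describe $\hat\theta$. Fix $q\in[4,6)$ and write

$$e_n=n^{-3/5}+g_0^q+\Delta(h_0/g_0)^7,\qquad \mu(g)=C_0^3\big(C_{\mu1}g^2-C_{\mu2}g^4-\Delta C_{\mu3}n^{-1}g^{-5}\big).$$

**Lemma 4.1:** Under (A.1)–(A.5) there is a constant $\alpha$ such that

(i) $h_0\sim C_0n^{-1/5}$, and $C_0^5/(nh_0^5)=1+\alpha h_0^2+O(n^{-3/5})$;

(ii) for nonrandom $h\sim h_0$, $\;E\hat\theta(h)/\theta=1+\alpha h^2-5\mu(g)+O(e_n)$.

**Lemma 4.2:** Under (A.1)–(A.5), if $v(x,y)$ is any of $w$, $\partial w$ and $a(x)b(y)$, then

$$E\sup_{h\in H_n}\Big|\int v(ht,gt)\,d\hat\nu-\theta\,v(0,0)\Big|\to0 .$$

In particular, $\hat\theta\to\theta$ and $\partial\hat\theta\to0$ in mean, uniformly on $H_n$.

**Lemma 4.3:** Under (A.1)–(A.5), for nonrandom $h\sim h_0$,

$$\{\hat\theta(h)-E\hat\theta(h)\}/(5\theta\sigma_n)\to N(0,1)\quad\text{in distribution.}$$

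We first deduce the expansion from the lemmas. The assertion about $(0,\infty)$ is proved at the end.

**Proof of (2.1) and (2.2):** By Lemma 4.2, with probability tending to one the function

$$\Phi(h)=\log\{nh^5\hat\theta(h)/(\theta C_0^5)\}$$

is defined on $H_n$, negative at the left end and positive at the right end. Also $\partial\Phi=5+o_p(1)$ uniformly. By (4.2), $\Phi$ has the sign of $\mathrm{SCV}'$, so its unique zero is $\hat h$.

The continuous function $E\hat\theta$ tends to $\theta$ uniformly on $H_n$. For large $n$ there is thus a nonrandom $h_1\in H_n$ with $nh_1^5E\hat\theta(h_1)=\theta C_0^5$, and $h_1\sim h_0$. The mean value theorem in $\log h$ gives

$$\{5+o_p(1)\}\log(\hat h/h_1)=-\Phi(h_1)=-\log\{\hat\theta(h_1)/E\hat\theta(h_1)\}.$$

Since $\sigma_n\to0$, Lemma 4.3 yields

$$(\hat h-h_1)/h_0=\sigma_nZ_n,\qquad Z_n\to N(0,1).\tag{4.3}$$

It remains to evaluate $\delta=h_1/h_0-1$, which tends to zero. Let $\beta=|C_{\mu1}|g_0^2+g_0^4+\Delta(h_0/g_0)^5$. Then $\mu(g_0)=O(\beta)$, and replacing $h_0$ by $h_1$ changes $\mu(g)$ by $O(\beta|\delta|)$. Also $h_0^2\beta=O(e_n)$, because $h_0^2g_0^2\le h_0^3+g_0^6$. Dividing part (ii) of Lemma 4.1, at $h_1$, by part (i) gives

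$$(1+\delta)^{-5}=1-5\mu(g_0)+O\{(h_0^2+\beta)|\delta|+e_n\}.\tag{4.4}$$

Hence $\delta=O(\beta+e_n)$, and substituting this back gives $\delta=\mu(g_0)+O(\beta^2+e_n)$. Finally, $\beta^2=O(C_{\mu1}^2g_0^4+e_n)$, and part (i) gives $\mu_n=\mu(g_0)+O(h_0^2\beta)$. Since $C_{\mu1}=0$ when $m=-2$, the remainder $\epsilon_n=\delta-\mu_n$ satisfies (2.2). With (4.3) this proves (2.1). ∎

**Bounds on $\nu$ and $w$.** The smoothness assumptions yield two tail estimates:

$$\lambda^{(k)}(t)=O(|t|^{k-7})\quad(k=0,1,2),\qquad \nu\{|t|>T\}=O(T^{-6}).\tag{4.5}$$

Both follow by truncation. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\chi_S(z)=\chi(z/S)$ for $S\ge1$.

For the first estimate, split $\lambda^{(k)}(t)=\int(iz)^kL(z)e^{itz}dz$ using $\chi_S$. The outer part is $O(S^{k-8})$ by (A.1). Eight integrations by parts show that the inner part is $O(S^{k+1}|t|^{-8})$. Take $S=|t|$.

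For the second, split $f''$ in the same way. Plancherel's theorem, (A.3) and (A.4) give

$$\nu\{|t|>T\}\le2R\{(1-\chi_S)f''\}+2T^{-8}R\{(\chi_Sf'')^{(4)}\}=O(S^{-3}+T^{-8}S).$$

Take $S=T^2$.

It follows that $\int|t|^q\,d\nu<\infty$, that $\int t^{2k}d\nu=R(f^{(k+2)})<\infty$ for $k=0,1,2$, and that $\varphi$ is integrable. Also $f$ is bounded, being a Lipschitz density.

Taylor's formula gives $a(x)=\{2m_2(K)^{-1}\int_0^1(1-s)\kappa''(sx)\,ds\}^2$. So $a$ is even and has six bounded continuous derivatives. By its definition, $a^{(k)}(x)=O(x^{-4})$ at infinity for $k\le2$. By (4.5), $y^kb^{(k)}(y)=O(|y|^{-10})$ for $k\le2$. Since

$$w(x,y)=a(x)\{b(y)+myb'(y)/4\}+xa'(x)b(y)/4,$$

we conclude that

$$|ab|+|w|+|\partial w|\le\frac{A}{(1+|y|)^{10}},\qquad |w(x,y)-w(0,y)|\le\frac{Ax^2}{(1+|y|)^{10}}.\tag{4.6}$$

Next, $b(y)=1-m_2(L)y^2+b_4y^4+O(y^6)$, where $b_4=\{m_4(L)+3m_2(L)^2\}/12$. The operator $1+\partial/4$ multiplies $x^jy^k$ by $1+(j+mk)/4$. Thus, on the whole plane and for some constant $\alpha_0$,

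$$w(x,y)=1+\alpha_0x^2-(1+m/2)m_2(L)y^2+(1+m)b_4y^4+O(|x|^3+|y|^q).\tag{4.7}$$

Indeed, on the square $|x|,|y|\le1$ the error is $O(x^4+x^2y^2+y^6)$, and $x^2y^2\le|x|^3+y^6$. Off that square it is $O(1+x^2+y^4)$, because $w$ is bounded.

The function $\tilde L$ is integrable, by (A.1) and the inequality $(L')^2\le2L\sup|L''|$. Its Fourier transform is $y\lambda'(y)$, so that of $W$ is $w(0,y)$. Define

$$\Gamma(z)=\frac1{2\pi}\int y^4w(yh/g,y)\cos(yz)\,dy .$$

The second bound in (4.6) gives

$$\Gamma=W^{(4)}+O(h^2/g^2),\quad\text{both uniformly and in }L^2(\mathbb R).\tag{4.8}$$

Finally, $a$ is continuous and positive, and $x^4a(x)$ has a positive limit at infinity. Hence

$$h^4a(ht)\ge A^{-1}\min(h^4,1)\qquad(|t|\le1,\ h>0).\tag{4.9}$$

**Proof of Lemma 4.1:** By (4.1), (4.9) and the bound $B(h)\le4R(f)$, we have $B(h)\asymp\min(h^4,1)$. The last term of (1.1) is $O(1/n)$ uniformly in $h$. So $h_0\asymp n^{-1/5}$.

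That last term has derivative $O(h/n)$, because $|\kappa'(x)|\le m_2(K)|x|$. The equation $\mathrm{MISE}'(h_0)=0$ therefore reads

$$\theta C_0^5/(nh_0^5)=\int w(h_0t,0)\,d\nu+O(n^{-1}h_0^{-2}).$$

Inserting (4.7) proves (i), with $\alpha=\alpha_0R(f^{(3)})/\theta$.

For (ii), use $E|\hat\varphi|^2=(1-n^{-1})|\varphi|^2+n^{-1}$ to get

$$E\hat\theta(h)=(1-n^{-1})\int w(ht,gt)\,d\nu+\Delta n^{-1}g^{-5}\Gamma(0).$$

Insert (4.7) in the first term and (4.8) in the second. The errors total $O\{n^{-1}+h^3+g^q+\Delta n^{-1}h^2g^{-7}\}=O(e_n)$. The main terms are those stated, since $5C_0^3C_*=1/\theta$. ∎

**Proof of Lemma 4.2:** By dominated convergence, $\int v(ht,gt)\,d\nu\to\theta v(0,0)$ uniformly on $H_n$. Since $E|\hat\varphi-\varphi|^2\le1/n$,

$$E\big|\,|\hat\varphi|^2-(1-\Delta)/n-|\varphi|^2\big|\le2n^{-1/2}|\varphi|+2n^{-1}.\tag{4.10}$$

Let $g_*$ be the least value of $g$ on $H_n$. By (4.6), the single function $A(1+g_*|t|)^{-10}$ dominates $|v(ht,gt)|$ for all $h\in H_n$. Therefore

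$$E\sup_{h\in H_n}\Big|\int v(ht,gt)\,d(\hat\nu-\nu)\Big|\le A\int\frac{t^4\{n^{-1/2}|\varphi(t)|+n^{-1}\}}{(1+g_*|t|)^{10}}\,dt\le A\{(ng_*^5)^{-1/2}+(ng_*^5)^{-1}\}.$$

The last step uses the Cauchy–Schwarz inequality and $\int t^4|\varphi|^2<\infty$. The bound tends to zero. ∎

**Proof of Lemma 4.3:** We use the following form of the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). Suppose that, for each $n$, the variables $\xi_{n1},\ldots,\xi_{nn}$ are martingale differences for $\mathcal F_j=\sigma(X_1,\ldots,X_j)$. If $\sum_jE(\xi_{nj}^2\mid\mathcal F_{j-1})\to1$ in probability and $\sum_jE\xi_{nj}^4\to0$, then $\sum_j\xi_{nj}\to N(0,1)$ in distribution.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f\,dz)$. Put $J(z)=g^{-1/2}\Gamma(z/g)$, so that

$$\hat\theta(h)=n^{-2}g^{-9/2}\sum_{i,j}J(X_i-X_j)\,1_\Delta(i,j).$$

The Fourier transform of $J$ is $g^{9/2}t^4w(ht,gt)$, which is $O(g^{1/2})$ uniformly by (4.6). As $\varphi$ is integrable, $J*f=O(g^{1/2})$ uniformly. Hence the centred kernel

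$$Q(z,z')=J(z-z')-(J*f)(z)-(J*f)(z')+EJ(X_1-X_2)$$

equals $J(z-z')+O(g^{1/2})$ uniformly.

Put $Y_i=Q(X_i,\cdot)$. These random functions are independent and have mean zero. They satisfy

$$\sup|Q|\le Ag^{-1/2},\qquad \sup_zEQ(X_1,z)^2\le A,\qquad E\|Y_1\|^2\to\tau=R(f)R(W^{(4)}),\tag{4.11}$$

$$E\langle u,Y_1\rangle^2\le Ag\|u\|^2\quad\text{for all }u\in L^2(f\,dz).\tag{4.12}$$

The first two bounds follow from (4.8) and $R(J)=R(\Gamma)$. By symmetry of $Q$, the second also says that $\|Y_i\|^2\le A$. For the limit, let $\rho$ be the bounded continuous density of $X_1-X_2$. Then $EJ(X_1-X_2)^2=\int\Gamma(z)^2\rho(gz)\,dz\to R(W^{(4)})\rho(0)$, and $\rho(0)=R(f)$. For (4.12), note that

$$\langle u,Y_1\rangle=\{J*(uf)\}(X_1)+O(g^{1/2}\|u\|).$$

Plancherel's theorem gives $R\{J*(uf)\}\le AgR(uf)\le Ag\|u\|^2$, and $f$ is bounded.

By dominated convergence of the Fourier transforms, $g^{-9/2}J*f\to f^{(4)}$ in $L^2(\mathbb R)$, and so also in $L^2(f\,dz)$. Put $\ell=f^{(4)}-\theta$, which is bounded and has $E\ell(X_1)=0$. Expressing $J$ through $Q$ gives the Hoeffding decomposition

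$$\hat\theta(h)-E\hat\theta(h)=\frac2n\sum_j\ell(X_j)+\frac{2}{n^2g^{9/2}}\sum_{i<j}Q(X_i,X_j)+o_p(n^{-1/2}).$$

Here $\tau>0$, because $w(0,0)=1$. Also $\|\ell\|>0$. Otherwise the continuous function $f^{(4)}$ would equal $\theta$ on the support of $f$ and zero elsewhere. It would then equal $\theta$ everywhere, contradicting $R(f^{(4)})<\infty$.

Set

$$s_n^2=\frac{4\|\ell\|^2}{n}+\frac{2\tau}{n^2g^9}\sim25\theta^2\sigma_n^2,\qquad c_1=\frac{2}{n^{1/2}s_n},\qquad c_2=\frac{2}{ng^{9/2}s_n}.$$

Then $c_1^2\|\ell\|^2+c_2^2\tau/2=1$, so $c_1$ and $c_2$ are bounded. Up to $o_p(1)$, the statistic $\{\hat\theta(h)-E\hat\theta(h)\}/s_n$ is the sum of the martingale differences

$$\xi_{nj}=n^{-1/2}\zeta_j(X_j),\qquad \zeta_j=c_1\ell+c_2n^{-1/2}\sum_{i<j}Y_i .$$

For each fixed $z$, (4.11) gives

$$E\Big\{n^{-1/2}\sum_{i<j}Y_i(z)\Big\}^4\le n^{-1}EY_1(z)^4+3\{EY_1(z)^2\}^2\le A\{(ng)^{-1}+1\}.$$

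Since $X_j$ is independent of $\zeta_j$, it follows that $\sum_jE\xi_{nj}^4=O(1/n)$.

The conditional variance of $\xi_{nj}$ is $\|\zeta_j\|^2/n$, and

$$\|\zeta_j\|^2=c_1^2\|\ell\|^2+\frac{c_2^2}{n}\sum_{i<j}\|Y_i\|^2+\frac{2c_1c_2}{n^{1/2}}\sum_{i<j}\langle\ell,Y_i\rangle+\frac{2c_2^2}{n}\sum_{i<k<j}\langle Y_i,Y_k\rangle .$$

The second term has variance $O(1/n)$. Each of the last two is a sum of uncorrelated centred variables, and has variance $O(g)$ by (4.12); for the last, condition on $Y_k$. Thus

$$\|\zeta_j\|^2=c_1^2\|\ell\|^2+c_2^2\tau j/n+o(1)$$

in mean square, uniformly in $j\le n$. Averaging over $j$ shows that the sum of the conditional variances tends to 1 in probability. The martingale central limit theorem now applies. ∎

**Proof of the last assertion of Theorem 1:** First let $\Delta=1$ and $m\le0$, so that $\hat\nu$ is nonnegative. For $h\ge n^{-1/5}$ we have $g\le Cn^{-\gamma}$, so for large $n$, $b(gt)\ge1/2$ on $[-1,1]$. By (4.10), $\hat\nu[-1,1]\to\nu[-1,1]>0$ in probability. Therefore (4.1) and (4.9) show that, with probability tending to one,

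$$\hat B(h)\ge0\ \text{ for all }h,\qquad \hat B(h)\ge A^{-1}\min(h^4,1)\ \text{ for }h\ge n^{-1/5}.\tag{4.13}$$

When $m=0$ the second bound holds for all $h$. Passing to $\Delta=0$ then subtracts only

$$\frac1{2\pi n}\int\{1-\kappa(ht)\}^2b(gt)\,dt\le\frac{A\min(h^4,1)}{ng^5},$$

and $ng^5\to\infty$. So (4.13) holds in that case too.

By (4.13), $\mathrm{SCV}(h)\ge A^{-1}n^{-4/5+\eta}$ for all $h\notin H_n$. On the other hand, $\mathrm{SCV}(n^{-1/5})=O_p(n^{-4/5})$ by Lemma 4.2. Hence, with probability tending to one, the minimum over $(0,\infty)$ is attained at $\hat h$. ∎
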